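# The Optimal Error of Private Subgraph Counting on Random Graphs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how accurately the subgraph counts of a random graph can be released under edge differential privacy. For every fixed query graph, every $\epsilon\le1$, and every model with independent edges of probability at most $1/2$, we characterize the optimal root-mean-square error up to a constant factor. The optimum is governed by the Euclidean norm of the $1/\epsilon^2$ largest edge sensitivities. The characterization extends to positively correlated models that satisfy a Poincaré inequality and have bounded conditional edge odds. The lower bound is unconditional and applies to algorithms that know the model. The matching algorithm is efficient, given a threshold and one sample from the model.

For $G(n,p)$ with $p\le1/2$ above the appearance threshold of the query graph, and $\epsilon$ below a constant, we obtain explicit rates. They are tight up to constants for triangles, $k$-stars and $k$-triangles, and up to polylogarithmic factors for every query graph. This shows how far the average-case bounds of Karwa, Raskhodnikova, Smith and Yaroslavtsev (VLDB 2011) can be improved.

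## 1. INTRODUCTION

One edge can lie in a huge number of triangles, although in a typical network none does. For this reason, private algorithms for subgraph counts are judged by their accuracy on typical inputs. Karwa, Raskhodnikova, Smith and Yaroslavtsev [16] ("KRSY") designed algorithms for $k$-stars and $k$-triangles whose noise tracks the local sensitivity. They analyzed these, along with the triangle algorithm of Nissim *et al.* [19], on the random graph $G(n,p)$.

We ask what the best private algorithm achieves in such an analysis. The usual argument that local sensitivity is necessary gives no answer. It shows that an algorithm errs on a graph *or on one nearby*, and the nearby graph may almost never occur.

**Previous Work.** For every subgraph count, error within logarithmic factors of the local sensitivity divided by $\epsilon$ is achievable efficiently [8, 9]; see also [22]. The optimality results of Asi and Duchi [2] and Dong and Yi [10] compare against the worst input in a neighborhood, or against unbiased algorithms. They do not bound the optimal average error from below.

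Ghosh *et al.* [13] found optimal algorithms under any prior for a plain count, such as the number of edges. Optimal rates for estimating the parameter $p$ under node privacy appear in [4, 20, 7]. We know of no earlier tight average-case bounds for general subgraph counts under edge privacy.

### 1.1 Our Contributions

**A characterization.** Let $D_e$ be the number of copies of the query graph $H$ that contain the edge $e$. For the models described in the abstract, the optimal root-mean-square error is, up to constants,

$$R(\epsilon)=\inf_{\Delta\ge0}\Big(\frac{\Delta}{\epsilon}+\sqrt{T(\Delta)}\Big),\qquad T(\Delta)=\sum_e\mathbb E\big[D_e^2\,\mathbf 1\{D_e>\Delta\}\big]\tag{1}$$

(Theorems 3.2 and 4.2). Allowing $(\epsilon,\delta)$-privacy with $\delta\le\epsilon^2/2$ does not help. For a fixed list of values $D_e$, formula (1) is, up to constants, the Euclidean norm of the $\lceil1/\epsilon^2\rceil$ largest ones. By comparison, the known rule for truncation without a model cuts at the $(1/\epsilon)$-th largest contribution [1].

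**Rates in $G(n,p)$.** Let $\Phi$ be the order of the expected count of the rarest subgraph of $H$ that has an edge. Assume that $p\le1/2$ and that $\Phi$ and $1/\epsilon$ exceed a constant.

▷ For every $H$, the optimal relative error is $\min\{\Phi^{-1/2},1/(\epsilon\Phi)\}$ up to a polylogarithmic factor. For $p=\Theta(n^{-\alpha})$, the factor is constant at all but finitely many $\alpha$ (Theorem 5.1).

▷ For triangles, $k$-stars and $k$-triangles, we determine the order of that factor at every density (Theorem 5.2).

▷ For these statistics in dense graphs, when $\epsilon\to0$ and $\epsilon^2n^2p\to\infty$, we find the optimal constant under $\epsilon$-privacy (Theorem 5.3).

▷ When $\epsilon n^2p$ exceeds a constant, not knowing $p$ costs an additional relative error of order $1/(\epsilon n^2p)$ (Theorem 5.4).

Thus the KRSY bound for dense graphs has the best possible order. Their bound for sparse graphs can be improved by a factor of $1/\epsilon$ in some ranges. In others, no private algorithm attains it as stated (Section 5.3).

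### 1.2 Discussion

Our algorithms are private on every input, but their accuracy relies on the model. The exact logarithmic factors for general $H$ at the exceptional densities are determined by (1), but we do not evaluate them. Our proofs use nonnegative coefficients, so they do not cover vertex-induced counts.

**Other Related Work.** Our algorithm uses the linear program of Kasiviswanathan *et al.* [17] (see also [9]). What is new is the variance bound for the part that it discards.

Correlating an algorithm's output with a score is the idea of the score attack [6]. Our scores come from deleting edges selected according to the input. The calculation in Lemma 4.1 is a discrete Bochner-type identity, as in [5], and the proof of Theorem 4.2 ends with an iteration in the style of De Giorgi. For $\epsilon=\delta=0$, Theorem 4.3 is a Littlewood–Offord-type inequality, related to those of Fox *et al.* [12]. The estimates on extension counts in Appendix C.1 follow standard arguments [21, 15, 3].

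### 1.3 Organization of This Paper

Section 2 fixes notation. Section 3 gives the algorithm, Section 4 the lower bounds, and Section 5 the rates in $G(n,p)$. The proofs are in Appendices A–C.

## 2. PRELIMINARIES

We identify a graph $G$ on $[n]$ with its edge set. Two graphs are *neighbors* if they differ in one edge.

**Definition 2.1** ([11]). *An algorithm $\mathcal A$ is $(\epsilon,\delta)$-private if $\Pr[\mathcal A(G)\in\mathcal S]\le\exp(\epsilon)\Pr[\mathcal A(G')\in\mathcal S]+\delta$ for all neighbors $G,G'$ and all events $\mathcal S$. It is $\epsilon$-private if $\delta=0$.*

The outputs on neighbors are then within total variation distance $\epsilon+\delta$. If a function changes by at most $\Delta$ between neighbors, releasing it with Laplace noise $\mathrm{Lap}(\Delta/\epsilon)$ is $\epsilon$-private [11].

### 2.1 Edge Sensitivities

A *counting statistic of degree $d$* is a function $f(G)=\sum_{S\subseteq G}w_S$, where $w_S\ge0$ and $S$ ranges over nonempty sets of at most $d$ vertex pairs. The main example is $f_H$, the number of copies (not necessarily induced) of a graph $H$ with $d$ edges and no isolated vertices. A *$k$-star* is $K_{1,k}$, for $k\ge2$. A *$k$-triangle* is formed by $k\ge1$ triangles on a common edge.

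For any function $g$, write $\nabla_eg(G)=g(G)-g(G-e)$, which is zero if $e\notin G$. The *edge sensitivity* is $D_e=\nabla_ef$. The quantity $D_{ee'}=\nabla_{e'}D_e$ is the total weight of the sets $S\subseteq G$ containing both $e$ and $e'$. Hence

$$D_{ee'}=D_{e'e}\ge0,\qquad\sum_{e'}D_{ee'}\le d\,D_e.\tag{2}$$

Sums over $e'$ include $e'=e$. Let $N_\Delta(G)$ be the number of edges with $D_e\ge\Delta$, and define $T$ and $R$ by (1).

### 2.2 Random Graph Models

Let $\pi$ be a distribution of full support on graphs. Its conditional edge odds are $c_e(G)=\pi(G+e)/\pi(G-e)$.

**Definition 2.2.** *Let $\kappa\ge1$. The model $\pi$ is $\kappa$-attractive if every $c_e$ is at most $\kappa$ and is nondecreasing in $G$. It is $\kappa$-mixing if, in addition, every function $g$ satisfies the Poincaré inequality*

$$\operatorname{Var}g\le\kappa\sum_e\mathbb E(\nabla_eg)^2.\tag{3}$$

Independent edges with probabilities in $(0,1/2]$ form a 1-mixing model, by the Efron–Stein inequality. Pairs of probability zero can simply be dropped.

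A second example is the exponential random graph model
$$\pi(G)\propto\exp\Big(\theta_0|G|+\sum_F\theta_F\,n^{2-|V(F)|}f_F(G)\Big),$$
with finitely many fixed graphs $F$ and constants $\theta_0\in\mathbb R$, $\theta_F\ge0$. It is $O(1)$-attractive. If the $\theta_F$ are small enough, flipping one pair changes the conditional probabilities of the others by at most $1/2$ in total. The Glauber dynamics then contracts Hamming distance by a factor $1-1/(n(n-1))$, so its spectral gap is at least $1/(n(n-1))$ [18, Theorem 13.1]. This gives (3) with constant 2.

### 2.3 Asymptotics

Hidden constants depend only on $H$, unless stated otherwise. Probabilities are over both $G\sim\pi$ and the algorithm's coins. We write $\|g\|=(\mathbb Eg^2)^{1/2}$, so the root-mean-square error of $\mathcal A$ is $\|\mathcal A-f\|$.

## 3. TRUNCATING AND CORRECTING THE COUNT

Following [17], define
$$f_\Delta(G)=\max\Big\{\sum_{S\subseteq G}z_S:\ 0\le z_S\le w_S,\ \ \sum_{S\ni e}z_S\le\Delta\text{ for all }e\Big\},$$
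and let $h=f-f_\Delta$ be the discarded part. We estimate $h(G)$ from a synthetic graph. The error then depends only on the fluctuations of $h$, however large its mean is.

**Algorithm 1.** *Input:* a graph $G$ and parameters $\epsilon,\Delta$.

1. Draw $G'\sim\pi$ independently of $G$.
2. Return $f_\Delta(G)+h(G')+\mathrm{Lap}(\Delta/\epsilon)$.

The next lemma is used for both the upper and the lower bound.

**Lemma 3.1.** *In a $\kappa$-mixing model, both $h$ and $V=\sum_e(D_e-\Delta)_+$ have variance at most $2\kappa d^2T(\Delta)$.*

**Theorem 3.2.** *Algorithm 1 is $\epsilon$-private. In a $\kappa$-mixing model, its root-mean-square error is at most $2d\sqrt\kappa\,(\Delta/\epsilon+\sqrt{T(\Delta)})$. The best choice of $\Delta$ gives $2d\sqrt\kappa\,R(\epsilon)$.*

For a fixed query graph, the algorithm runs in polynomial time once $\Delta$ and $G'$ are given.

## 4. LOWER BOUNDS FOR ALL PRIVATE ALGORITHMS

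Suppose we delete a sensitive edge, selected with weights $u_e(G)$. The count drops, while a private algorithm barely reacts, so its error shifts. If the weights vary smoothly with $G$, the deletion also barely changes the distribution of the graph. The error must therefore be spread widely enough to hide the shift. The following lemma quantifies the change in distribution.

**Lemma 4.1.** *Let $\pi$ be $\kappa$-attractive. Let $u_e(G)\ge0$, with $u_e(G)=0$ whenever $e\notin G$. For every function $g$,*
$$\mathbb E\sum_eu_e\nabla_eg\ \le\ \|g\|\Big(2\kappa\,\mathbb E\sum_{e,e'}(\nabla_{e'}u_e)^2\Big)^{1/2}.$$

The weights $u_e=(D_e-\Delta)_+$ show that Algorithm 1 is optimal.

**Theorem 4.2.** *Let $f$ be a counting statistic of degree $d$, and let $\pi$ be $\kappa$-mixing. If $0<\epsilon\le1$ and $\delta\le\epsilon^2/2$, then every $(\epsilon,\delta)$-private algorithm satisfies*
$$\|\mathcal A-f\|\ge\frac{R(\epsilon)}{530\,d\sqrt\kappa}.$$

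A second choice of weights bounds the probability of a small error. This bound does not need (3).

**Theorem 4.3.** *Let $f$ be a counting statistic of degree $d$, and let $\pi$ be $\kappa$-attractive. For every $(\epsilon,\delta)$-private algorithm and all $a,\Delta,K>0$,*
$$\Pr\big[\,|\mathcal A(G)-f(G)|\le a\ \text{ and }\ N_\Delta(G)\ge K\,\big]\le\Big(2+\frac{4a}\Delta\Big)\Big(\epsilon+\delta+\sqrt{\frac{\kappa d}K}\Big).$$

## 5. AVERAGE-CASE ANALYSIS IN $G(n,p)$

Let $H$ have $v$ vertices and $d$ edges. For a set $A\subseteq V(H)$ spanning $d_A$ edges, put $\Psi_A=n^{|A|}p^{d_A}$. Define
$$\mu=\mathbb Ef_H,\qquad\Phi=\min_{d_A\ge1}\Psi_A,\qquad L=\ln(2+\epsilon^2\Phi),\qquad\rho=\min\Big\{\frac1{\sqrt\Phi},\frac1{\epsilon\Phi}\Big\}.$$
The condition $\Phi\to\infty$ means that $p$ is above the threshold at which $H$ appears [14]. Throughout this section we assume
$$p\le1/2,\qquad\Phi\ge C_0,\qquad\delta\le\epsilon\le1/C_0,$$
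where $C_0$ is a sufficiently large constant depending on $H$. By Theorem 3.2, each upper bound on $R(\epsilon)$ below is attained by Algorithm 1.

### 5.1 Known Density

**Theorem 5.1.** *For every $H$:*

*(a) Every $(\epsilon,\delta)$-private algorithm has error $\Omega(\mu\rho)$ with probability at least $0.9$.*

*(b) $R(\epsilon)=O(\mu\rho L^v)$.*

*(c) For all but finitely many $\alpha>0$, if $p=\Theta(n^{-\alpha})$ then $R(\epsilon)=O(\mu\rho)$. This constant may also depend on $\alpha$ and on the constants in $\Theta$.*

Parts (a) and (b) match when $\epsilon^2\Phi\le1$. For the statistics studied by KRSY, we also close the gap in the remaining range. Their parameters are as follows.

| Query graph | $\lambda$ | $\Phi$ | $k'$ |
|---|---|---|---|
| $k$-star | $np$ | $n\min(\lambda,\lambda^k)$ | $k-1$ |
| $k$-triangle | $np^2$ | $n^2p\min(1,\lambda^k)$ | $k$ |

Let $q$ be the least real number satisfying $q\ge\max(1,3\lambda)$ and $q\ln(q/\lambda)\ge L$. Thus
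$$q=\Theta\Big(1+\lambda+\frac L{\ln(2+L/\lambda)}\Big).$$

**Theorem 5.2.** *Let $H$ be a $k$-star or a $k$-triangle, and let $\epsilon^2\Phi\ge1$. Then $R(\epsilon)=O(q^{k'}/\epsilon)$, and every $(\epsilon,\delta)$-private algorithm has error $\Omega(q^{k'}/\epsilon)$ with probability at least $0.9$.*

In dense graphs, the Laplace distribution is optimal at every quantile. Let $m=\binom n2p$, and let $\ell=d\mu/m$ be the mean sensitivity of an edge that is present.

**Theorem 5.3.** *Let $H$ be a $k$-star or a $k$-triangle. Suppose that $\lambda/\ln n\to\infty$, $\epsilon\to0$ and $\epsilon^2m\to\infty$. For each fixed $t>0$, every $\epsilon$-private algorithm satisfies*
$$\Pr\big[\,|\mathcal A(G)-f_H(G)|>t\ell/\epsilon\,\big]\ge\exp(-t)-o(1).$$
*The algorithm $f_\Delta(G)+\mathrm{Lap}(\Delta/\epsilon)$ attains this bound for a suitable $\Delta=(1+o(1))\ell$.*

### 5.2 Unknown Density

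**Theorem 5.4.** *For every $H$ there is a polynomial-time $\epsilon$-private algorithm that is not given $p$ and, whenever $\epsilon m\ge C_0$, has error $O(R(\epsilon)+\mu/(\epsilon m))$ with probability at least $0.9$.*

*Conversely, if $\epsilon m\ge C_0$, then every $(\epsilon,\delta)$-private algorithm has error $\Omega(\mu/(\epsilon m))$ with probability at least $1/3$ on $G(n,p')$, for some $p'\in[p/2,p]$.*

In particular, vanishing relative error is achievable whenever $\Phi\to\infty$ and $\epsilon n^2p\to\infty$. The second condition does not involve $H$.

### 5.3 Comparison with KRSY

We refer to the statements in the conference version [16].

**Dense graphs.** Their Theorem B.1 states relative error $O(1/(\epsilon n^2p))$ when $np=\omega(\sqrt n\log n)$. Here $\Phi=n^2p$. If $\epsilon^2n^2p\ge1$, this order cannot be improved even by an algorithm that knows $p$. Under the hypotheses of Theorem 5.3, the optimal median error is $(\ln2+o(1))\ell/\epsilon$. Their Cauchy noise for triangles and stars has median magnitude at least $(6-o(1))\ell/\epsilon$.

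**Sparse graphs.** For triangles and 2-triangles with $np=\Omega(\log^2n)$, their Theorem B.2 states relative error
$$O\big(\max\{1/(\epsilon^2n^3p^3),\,1/(\epsilon n^2p)\}\big).$$
For triangles with $p=n^{-\alpha}$, $1/2<\alpha<1$ and $\epsilon^2n^3p^3\ge1$, the optimum is $\Theta_\alpha(1/(\epsilon n^3p^3))$. This is smaller by a factor of $1/\epsilon$.

Elsewhere their statement needs a correction. Fix a small constant $\epsilon$.

- For triangles at $p=n^{-1/2}$, it gives $O(n^{-3/2})$. Every private algorithm has relative error $\Omega(n^{-3/2}\ln n/\ln\ln n)$.
- For 2-triangles at $p=n^{-2/3}$, it gives $O(n^{-1})$. Every private algorithm has relative error $\Omega(n^{-2/3})$.

## APPENDIX

## A. PROOFS FROM SECTION 3

A feasible solution for $G-e$ is feasible for $G$. Conversely, removing the sets that contain $e$ from a solution for $G$ loses at most $\min(\Delta,D_e)$. Therefore

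$$0\le\nabla_ef_\Delta\le\min(\Delta,D_e),\qquad0\le\nabla_eh\le D_e.\tag{4}$$

**Proof of Lemma 3.1.** Fix $G$, and call an edge $e$ *heavy* if $D_e(G)>\Delta$. Put $M_e=\sum_{e'\text{ heavy}}D_{ee'}$. Only heavy edges contribute to $V$, so $0\le\nabla_eV\le M_e$.

The same bound holds for $h$. Take an optimal solution for $G-e$, and set $z_S=w_S$ for every $S\subseteq G$ that contains $e$ and has no heavy edge. The constraints at heavy edges are unaffected. The constraint at any other edge $e'$ holds because $D_{e'}\le\Delta$. The objective grows by at least $D_e-M_e$, so $\nabla_eh\le M_e$.

By (2), $M_e\le dD_e$ and $\sum_eM_e\le d\sum_{e\text{ heavy}}D_e$. Separating the heavy edges from the others gives
$$\sum_eM_e^2\le d^2\sum_{e\text{ heavy}}D_e^2+d\Delta\sum_eM_e\le2d^2\sum_{e\text{ heavy}}D_e^2.$$
Take expectations and apply (3). ∎

**Proof of Theorem 3.2.** Privacy follows from (4). The error is $h(G')-h(G)+\mathrm{Lap}(\Delta/\epsilon)$. Its second moment is $2\operatorname{Var}h+2\Delta^2/\epsilon^2$, and Lemma 3.1 finishes the proof. ∎

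## B. PROOFS FROM SECTION 4

**Proof of Lemma 4.1.** Define $Z_e(G)=u_e(G)$ if $e\in G$, and $Z_e(G)=-c_e(G)u_e(G+e)$ otherwise. Since $\pi(G)c_e(G)=\pi(G+e)$ for $e\notin G$, every $g$ satisfies

$$\mathbb E[gZ_e]=\mathbb E[u_e\nabla_eg].\tag{5}$$

By Cauchy–Schwarz, it suffices to bound $\mathbb E(\sum_eZ_e)^2$. By (5), $\mathbb E[Z_eZ_{e'}]=\mathbb E[u_{e'}\nabla_{e'}Z_e]$. For $e=e'$, this equals $\mathbb E[(1+c_e)u_e^2]\le2\kappa\,\mathbb E(\nabla_eu_e)^2$.

Now let $e\ne e'$ and $e'\in G$. If $e\in G$, then $\nabla_{e'}Z_e(G)=\nabla_{e'}u_e(G)$. If $e\notin G$, monotonicity of $c_e$ gives
$$\nabla_{e'}Z_e(G)=-c_e(G)u_e(G+e)+c_e(G-e')u_e(G+e-e')\le-c_e(G)\nabla_{e'}u_e(G+e).$$
Multiply by $\pi(G)u_{e'}(G)\ge0$ and sum over $G$, reindexing the second case by $G+e$. We obtain
$$\mathbb E[Z_eZ_{e'}]\le\mathbb E[\nabla_eu_{e'}\cdot\nabla_{e'}u_e]\le\tfrac12\mathbb E\big[(\nabla_eu_{e'})^2+(\nabla_{e'}u_e)^2\big].$$
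Summing over $e$ and $e'$ proves the lemma. ∎

**Proof of Theorem 4.2.** We may assume that the error is finite. Let $\sigma>0$ be any upper bound on $\|\mathcal A-f\|$. Let $\bar a(G)$ be the mean output on $G$, and let $s(G)$ be the root-mean-square error on $G$. Then $|f-\bar a|\le s$ and $\|s\|\le\sigma$.

*Step 1: one edge.* Fix $e\in G$, and let $P_1,P_0$ be the output distributions on $G$ and $G-e$. By privacy, each measure $\nu_i=(P_i-\exp(\epsilon)P_{1-i})_+$ has mass at most $\delta$. Also $\nu_i\le P_i$, and
$$|P_1-P_0|\le(\exp(\epsilon)-1)P_1+\nu_0+\nu_1.$$
Integrate $y\mapsto|y-f(G)|$ against both sides, using Cauchy–Schwarz on each term on the right:
$$|\nabla_e\bar a|\le2\epsilon s(G)+\sqrt\delta\,\big(s(G)+s(G-e)\big)+\delta D_e\le3\epsilon\big(s(G)+s(G-e)\big)+D_e/2.$$
Hence $g=f-\bar a-3\epsilon s$ satisfies

$$\nabla_eg\ge D_e/2-6\epsilon s,\qquad\|g\|\le4\sigma.\tag{6}$$

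*Step 2: one threshold.* Let $\Delta\ge\Delta_*:=24\epsilon\sigma$. Put $u_e=(D_e-\Delta)_+$ and $Q(\Delta)=\mathbb E\sum_eu_eD_e$, so that $Q(\Delta)\le T(\Delta)$. Since $0\le\nabla_{e'}u_e\le\min(u_e,D_{ee'})$, inequality (2) gives
$$\mathbb E\sum_{e,e'}(\nabla_{e'}u_e)^2\le d\,Q(\Delta)\le d\,T(\Delta).$$
The sum $V=\sum_eu_e$ has mean at most $Q(\Delta)/\Delta$. By Lemma 3.1, $\|V\|\le Q(\Delta)/\Delta+d\sqrt{2\kappa T(\Delta)}$. Combining (6) with Lemma 4.1,
$$\frac{Q(\Delta)}2\le4\sigma\sqrt{2\kappa dT(\Delta)}+6\epsilon\sigma\|V\|\le\frac{Q(\Delta)}4+10\sigma d\sqrt{2\kappa T(\Delta)}.$$
Thus $Q(\Delta)\le b\sqrt{T(\Delta)}$, where $b=60d\sqrt\kappa\,\sigma$.

*Step 3: iterating over thresholds.* Let $\Delta_i=(1+2^{-i})\Delta_*$ for $i\ge0$. If $D_e>\Delta_i$, then $D_e-\Delta_{i+1}\ge2^{-i-2}D_e$. Therefore
$$T(\Delta_i)\le2^{i+2}Q(\Delta_{i+1})\le2^{i+2}b\sqrt{T(\Delta_{i+1})}.$$
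The number $J=\sup_i4^{-i}T(\Delta_i)$ is at most $T(0)$, so it is finite. The last display gives $J\le8b\sqrt J$. Hence $\sqrt{T(\Delta_0)}\le8b$, and
$$R(\epsilon)\le\Delta_0/\epsilon+8b\le48\sigma+480d\sqrt\kappa\,\sigma.\qquad∎$$

**Proof of Theorem 4.3.** Define the ramp
$$\chi(z)=\min\{1,(2z/\Delta-1)_+\}.$$
For $0\le z'\le z$ with $z>0$, we have $\chi(z)-\chi(z')\le2(z-z')/z$. Put $x_e=\chi(D_e)$. By (2), $\nabla_{e'}x_e\ge0$ and $\sum_{e'}\nabla_{e'}x_e\le2d$.

Let $y(G)$ be the Euclidean projection of the vector $x(G)$ onto $\{y\ge0:\sum_ey_e\le K\}$. It has the form $y_e=(x_e-\theta)_+$ with $\theta\ge0$, and its coordinates sum to $\min(K,\sum_ex_e)$.

Projections $y,y'$ of points $x,x'$ onto a closed convex set satisfy $|y-y'|^2\le\langle y-y',x-x'\rangle$. When $x\ge x'$ and $y'\ge0$, the right side is at most $\langle y,x-x'\rangle$. Applying this to $G$ and each $G-e'$ gives
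$$\sum_{e,e'}(\nabla_{e'}y_e)^2\le\sum_ey_e\sum_{e'}\nabla_{e'}x_e\le2dK.$$
Set $u=y/K$. Then $\sum_eu_e\le1$, with equality if $N_\Delta\ge K$. Moreover, $u_e>0$ implies $D_e>\Delta/2$.

Let $\psi$ clip its argument to $[-\tau,\tau]$, where $\tau=a+\Delta/2$. Put $Y=f(G)-\mathcal A(G)$ and $g(G)=\mathbb E[\psi(Y)\mid G]$. Replacing $\mathcal A(G-e)$ with $\mathcal A(G)$ changes an expectation of $\psi$ by at most $2\tau(\epsilon+\delta)$. So whenever $u_e>0$,
$$\nabla_eg\ge\mathbb E[\psi(Y)-\psi(Y-D_e)\mid G]-2\tau(\epsilon+\delta)\ge\frac\Delta2\Pr[|Y|\le a\mid G]-2\tau(\epsilon+\delta).$$
Since $\|g\|\le\tau$, Lemma 4.1 yields
$$\frac\Delta2\Pr[|Y|\le a,\ N_\Delta\ge K]\le2\tau(\epsilon+\delta)+2\tau\sqrt{\kappa d/K}.\qquad∎$$

## C. PROOFS FROM SECTION 5

Write $f=f_H$ and $\Lambda=\Psi_{V(H)}/\Phi\ge1$. Then $\mu=\Theta(\Lambda\Phi)$ and $\mu\rho=\Theta(\Lambda\min\{\sqrt\Phi,1/\epsilon\})$.

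### C.1 Proof of Theorem 5.1

**Moments.** Fix $A\subseteq B\subseteq V(H)$ and an injection $A\to[n]$, called the root. Let $X$ count its injective extensions to $B$ that send every edge of $H[B]$ not inside $A$ to an edge of $G$.

Condition on the presence of some edges within a set of at most $rv$ vertices that contains the root. Classify extensions by the preimage $U$ of this set. The conditional expectation of $X$ is then at most
$$\Gamma_r=\sum_{A\subseteq U\subseteq B}(rv)^{|U\setminus A|}\,\Psi_B/\Psi_U.$$
Expanding $X^r$ and summing over one extension at a time gives $\mathbb EX^r\le\Gamma_r^r$.

If $A$ is an edge and $B=V(H)$, then $\Gamma_r=O(r^v\Lambda)$. To bound $\mathbb E\sum_eD_e^r$, first choose a copy of $H$ and an edge $e$ in it, which contributes $d\mu$. Then choose $r-1$ further copies through $e$, one at a time. For a constant $C$ and all integers $r\ge2$, this gives

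$$\mathbb E\sum_eD_e^r\le\Phi\,(Cr^v\Lambda)^r.\tag{7}$$

In particular, $\operatorname{Var}f\le T(0)=O(\Phi\Lambda^2)=O(\mu^2/\Phi)$.

**Part (a).** Choose $A$ with $d_A\ge1$ and $\Psi_A=\Phi$. Let $\mathcal E$ be the set of edges of $G$ that lie in a copy of $H[A]$. Its expected size is at most $d\Phi$. By Markov's and Chebyshev's inequalities, there is a constant $C_1$ such that, with probability at least $0.95$,
$$|\mathcal E|\le C_1\Phi,\qquad\sum_eD_e^2\le C_1\Phi\Lambda^2,\qquad f(G)\ge\mu/2.$$

Every copy of $H$ meets $\mathcal E$, so on this event $\sum_{e\in\mathcal E}D_e\ge\mu/2$. Put $\Delta=\mu/(4C_1\Phi)=\Theta(\Lambda)$. Edges with $D_e<\Delta$ contribute at most $\mu/4$ to this sum. Cauchy–Schwarz on the remaining edges gives
$$N_\Delta\ge\frac{(\mu/4)^2}{C_1\Phi\Lambda^2}=\Omega(\Phi).$$

Apply Theorem 4.3 with this lower bound as $K$, and with $a=c\Lambda\min\{\sqrt\Phi,1/\epsilon\}$. Its right side is $O(c+\epsilon+\Phi^{-1/2})$. This is at most $0.05$ when $c$ is small and $C_0$ is large.

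**Part (b).** Taking $\Delta=0$ gives $R(\epsilon)=O(\Lambda\sqrt\Phi)$. Next take $r=1+\lceil L\rceil$ and $\Delta=3Cr^v\Lambda$. By (7),
$$T(\Delta)\le\Delta^{2-r}\,\mathbb E\sum_eD_e^r\le\Delta^2\Phi\,3^{-r}\le\Delta^2/\epsilon^2.$$
Thus $R(\epsilon)=O(L^v\Lambda/\epsilon)$ as well.

**Part (c).** Let $\eta(A)=|A|-\alpha d_A$, so that $\Psi_A=\Theta(n^{\eta(A)})$. Exclude the finitely many $\alpha$ for which $\eta(A)=\eta(B)$ for some $A\subsetneq B$. Let $X_{A,B}$ be the maximum of $X$ over all roots. We claim that, for each fixed $\gamma$, with probability $1-O(n^{-\gamma})$,
$$X_{A,B}=O\Big(\max_{A\subseteq U\subseteq B}\Psi_B/\Psi_U\Big),$$
where the constant may depend on $\gamma$. We use induction on $|B\setminus A|$, the case $A=B$ being trivial. Consider the minimizers of $\eta$ among the sets between $A$ and $B$.

- *Some minimizer $U$ lies strictly between them.* Then $X_{A,B}\le X_{A,U}X_{U,B}=O(1)\cdot O(\Psi_B/\Psi_U)$ by induction.
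- *The only minimizer is $A$.* For $r=\lceil\ln n\rceil$ and large $n$, we have $\Gamma_r\le2\Psi_B/\Psi_A$. Apply Markov's inequality to $X^r$, and take a union bound over roots.
- *The only minimizer is $B$.* The probability that some root has $j$ extensions with disjoint images of $B\setminus A$ is at most $n^v(\Psi_B/\Psi_A)^j$. This is $O(n^{-\gamma})$ for a large constant $j$. Otherwise, a maximal disjoint family covers fewer than $jv$ non-root vertices, and every extension uses one of them. So $X_{A,B}\le jv\sum_{b\in B\setminus A}X_{A+b,B}=O(1)$ by induction.

These cases are exhaustive because $\eta(A)\ne\eta(B)$. Now let $A$ range over the edges of $H$, with $B=V(H)$ and $\gamma=2v+2$. We obtain $\Delta=O(\Lambda)$ with $\Pr[\max_eD_e>\Delta]=O(n^{-2v-2})$. Since $D_e\le n^v$, it follows that $T(\Delta)=O(1)$, and so $R(\epsilon)=O(\Lambda/\epsilon)$. Combine this with the bound from $\Delta=0$. ∎

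### C.2 Proof of Theorem 5.2

For stars, call each vertex a *center*, and call its degree its *load*. For $k$-triangles, the centers are the edges of $G$, and the load of an edge is the number of common neighbors of its endpoints. Let $m_0$ be the expected number of centers, which is $n$ or $m$, respectively. The load of a center is binomial with mean in $[\lambda/2,\lambda]$. In both cases,
$$\Lambda=\max(1,\lambda)^{k'},\qquad m_0\min(1,\lambda^k)\le\Phi=O(m_0\lambda^k).$$

**Upper bound.** Associate centers with each edge $e\in G$. For stars, take its endpoints. For $k$-triangles, take $e$ and the edges that share a triangle with it. If their largest load is $j$, then $D_e\le3j^{k'}$. A center of load $j$ is associated with at most $2j+1$ edges.

Let $s=k+9q$ and $\Delta=3s^{k'}$. A load equals a given $j>s$ with probability at most $(3\lambda/j)^j\le3^{-j}(\lambda/q)^{k+q}$. Hence
$$T(\Delta)\le m_0(\lambda/q)^{k+q}\sum_{j>s}9(2j+1)j^{2k}3^{-j}=O\big(m_0\min(1,\lambda^k)\exp(-L)\big)=O(\epsilon^{-2}).$$
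Therefore $R(\epsilon)=O(q^{k'}/\epsilon)$.

**Lower bound.** Let $C_2$ be a large constant. If $q\le C_2\max(1,\lambda)$, the claim is Theorem 5.1(a). Otherwise $q\ln(q/\lambda)=L$, so $q\le L=O(\ln n)$. In this case we also have $q^k\exp(2\lambda)\le\exp(q/10)$.

Put $j=k+\lfloor q/10\rfloor\le q/2$. A load equals $j$ with probability at least
$$\Big(\frac\lambda{2j}\Big)^j\exp(-2\lambda)\ge\Big(\frac\lambda q\Big)^{k+q/10}\exp(-2\lambda)\ge\lambda^k\exp(-L/5).$$
A center of load $j$ supplies an edge with $D_e\ge\Delta$, where $\Delta=\binom{j-1}{k-1}$ for stars and $\Delta=\binom jk$ for $k$-triangles. In both cases $\Delta=\Theta(q^{k'})$. Each edge is supplied at most twice, so
$$\mathbb EN_\Delta=\Omega\big(\Phi\,(\epsilon^2\Phi)^{-1/5}\big)=\Omega\big(\max\{\Phi^{4/5},\epsilon^{-2}\}\big).$$

Let $W=\sum_e\chi(D_e)$, with the ramp $\chi$ from Appendix B. Then $N_\Delta\le W\le N_{\Delta/2}$. By (2), $0\le\nabla_eW\le2dD_e/\Delta$. Since $\Delta=\Omega(\Lambda)$, inequality (3) gives $\operatorname{Var}W=O(T(0)/\Lambda^2)=O(\Phi)$.

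By Chebyshev's inequality, $N_{\Delta/2}\ge\mathbb EW/2=\Omega(\epsilon^{-2})$ with probability $1-O(\Phi^{-3/5})$. Theorem 4.3 now bounds the probability of error at most $c\Delta/\epsilon$ by $O(c+\epsilon+\Phi^{-3/5})$. This is at most $0.1$ when $c$ is small and $C_0$ is large. ∎

### C.3 Proof of Theorem 5.3

By the Chernoff bound and a union bound, with probability $1-o(1)$ all loads are $(1+o(1))\lambda$. Call such graphs *typical*. On them, uniformly over $e\in G$, the value $D_e$ is asymptotic to $2\lambda^{k-1}/(k-1)!$ for $k$-stars, to $\lambda$ for triangles, and to $(2k+1)\lambda^k/k!$ for $k$-triangles with $k\ge2$. In each case this is $(1+o(1))\ell$. So $f_\Delta=f$ on typical graphs for a suitable $\Delta=(1+o(1))\ell$, which proves the upper bound.

For the lower bound, fix $t'>t$ and define
$$\psi(y)=\operatorname{sign}(y)\big(\exp(\min\{|y|,t'\})-1\big).$$
This function is bounded, nondecreasing and Lipschitz, and $\psi'=1+|\psi|$ on $(-t',t')$. Put $Y=\epsilon(f(G)-\mathcal A(G))/\ell$ and $g(G)=\mathbb E[\psi(Y)\mid G]$. Lemma 4.1 with $u_e=\mathbf 1\{e\in G\}/m$ gives

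$$\mathbb E\sum_eu_e\nabla_eg\le O(m^{-1/2})=o(\epsilon).\tag{8}$$

For $e\in G$, write $a_e=\epsilon D_e/\ell$. Privacy implies
$$\nabla_eg\ge\mathbb E\big[\psi(Y)-\psi(Y-a_e)-(\exp(\epsilon)-1)|\psi(Y-a_e)|\ \big|\ G\big].$$
The right side is always at least $-O(\epsilon)$. On typical graphs $a_e=(1+o(1))\epsilon$, so
$$\frac{\nabla_eg}\epsilon\ge\mathbb E\big[(1+|\psi(Y)|)\mathbf 1\{|Y|\le t\}-|\psi(Y)|\ \big|\ G\big]-o(1)\ge1-\exp(t')\Pr[|Y|>t\mid G]-o(1).$$
The sum $\sum_eu_e=|G|/m$ converges to 1 in mean. Substituting into (8) gives $\Pr[|Y|>t]\ge\exp(-t')-o(1)$. Finally, let $t'$ decrease to $t$. ∎

### C.4 Proof of Theorem 5.4

**Changing the density.** Write $T_p$ and $R_p$ for the values of $T$ and $R(\epsilon)$ at density $p$. Each $T_p(\Delta)$ is nondecreasing in $p$. We first show that $R_{\bar p}=O(R_p)$ whenever $p\le\bar p\le8p$.

Obtain $G\sim G(n,p)$ by deleting edges independently from $\bar G\sim G(n,\bar p)$. With $\theta=8^{-d}$, we have $\mathbb E[D_e(G)\mid\bar G]\ge\theta D_e(\bar G)$. By Jensen's inequality,
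$$T_p(\Delta)\ge\sum_e\mathbb E\big(D_e(G)-\Delta\big)_+^2\ge\sum_e\mathbb E\big(\theta D_e(\bar G)-\Delta\big)_+^2\ge(\theta/2)^2\,T_{\bar p}(2\Delta/\theta).$$
This proves the claim. Also, $R_p=\Omega(1)$ by Theorems 3.2 and 5.1(a).

**The algorithm.** Before reading $G$, consider each power of two $\bar p\in[n^{-2},1/2]$. Estimate $T_{\bar p}(\Delta)$ to within 1 for all integers $0\le\Delta\le n^v$, and select the threshold that minimizes the resulting estimate of (1). Polynomially many simulated graphs make all the estimates correct with probability $0.99$. Then proceed as follows.

1. Compute $\hat p=(|G|+\mathrm{Lap}(2/\epsilon))/\binom n2$, capped at $1/2$. If $\hat p<n^{-2}$, return 0.
2. Let $\bar p$ be the least power of two that is at least $\min(2\hat p,1/2)$.
3. Run Algorithm 1 with parameter $\epsilon/2$, the threshold $\Delta$ selected for $\bar p$, and $G'\sim G(n,\hat p)$.

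This takes polynomial time and is $\epsilon$-private by composition.

**Accuracy.** With probability $0.99$,
$$|\hat p/p-1|=O\big(m^{-1/2}+(\epsilon m)^{-1}\big)\le1/2.$$
Then $p\le\bar p\le8p$, so $\bar p$ takes one of at most four values. Put $T=T_{\bar p}(\Delta)$. For each of those values, $\Delta/\epsilon+\sqrt T=O(R_{\bar p}+1)=O(R_p)$.

Let $b(s)$ be the mean of $h$ under $G(n,s)$. Apart from the Laplace noise, the error is
$$[h(G')-b(\hat p)]+[b(p)-h(G)]+[b(\hat p)-b(p)].$$
With probability $0.95$, the noise and the first two brackets are $O(R_p)$. This follows from Lemma 3.1 and Chebyshev's inequality, with a union bound over the four thresholds for the second bracket.

For the last bracket, let $s$ lie between $p$ and $\hat p$. Differentiation gives $s\,b'(s)=\sum_e\mathbb E_s\nabla_eh$. By (4), this is nonnegative and $O(\mu)$. It is also $O(\sqrt{Tm})$, by Lemma 3.1 and by Lemma 4.1 with $u_e=\mathbf 1\{e\in G\}$ and $g=h-b(s)$. Hence
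$$|b(\hat p)-b(p)|=O\Big(\min\{\mu,\sqrt{Tm}\}\Big(\frac1{\sqrt m}+\frac1{\epsilon m}\Big)\Big)=O\Big(\sqrt T+\frac\mu{\epsilon m}\Big).$$

**Lower bound.** Let $p'=p\,(1-1/(100\epsilon m))$ and $\beta=\mu/(100\epsilon m)$. The models $G(n,p)$ and $G(n,p')$ can be coupled at expected distance $1/(100\epsilon)$. Since $\delta\le\epsilon$, the algorithm's outputs under them are within total variation distance $0.02$. The two means of $f$ differ by at least $\beta$, and both standard deviations are $O(\mu/\sqrt\Phi)$.

Suppose both standard deviations are at most $\beta/100$. An algorithm with error below $\beta/4$ with probability $2/3$ in both models would land in two disjoint intervals, each with probability at least $0.65$ in the corresponding model. This contradicts the total variation bound.

Otherwise $\beta=O(\mu/\sqrt\Phi)$. Since $\Phi\le n^2p$, we also have $\beta=O(\mu/(\epsilon\Phi))$. Thus $\beta=O(\mu\rho)$, and Theorem 5.1(a) gives the claim at density $p$ itself. ∎
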